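# Co-Training Linear Separators from One Label When One View Is Adversarial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcan and Blum showed that a linear separator can be learned in polynomial time from unlabeled example-pairs and a single label, provided the pairs are i.i.d. and their two halves are independent given the label. In this paper we show that only one half needs to be random. An adaptive adversary chooses the first view of each example, and with it the label. The learner predicts, and then sees only a second view, drawn from a fixed unknown distribution for that label. Both views are linearly separable and consist of $b$-bit integer points in $n$ dimensions. No margin or centering is assumed.

We give a polynomial-time algorithm that asks for one label and, with probability $1-\delta$, makes at most $\mathrm{poly}(n,b,1/\delta)\sqrt{T\log T}$ mistakes in the first $T$ rounds, for every $T\ge2$. Moreover, once each label has occurred $\mathrm{poly}(n,b,\log(1/\delta))\sqrt{t\log t}$ times among the first $t$ rounds, the algorithm makes only $\mathrm{poly}(n,b,1/\delta)$ further mistakes in all of the infinite future. Its second stage also tolerates weakly dependent views and a changing separator on the first view. As a result, under the assumptions of Blum and Mansour, their PAC guarantee for weak dependence can be strengthened to a finite mistake bound at no extra cost in labels.

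## 1 Introduction

Co-training [7] uses two views of each example in place of labels. For linear separators the savings can be extreme. The main algorithmic result of Balcan and Blum [1, Theorem 4] is that polynomially many unlabeled pairs and one labeled example suffice for polynomial-time learning, if the two points of a pair are independent given the label. Blum and Mansour [6] later relaxed independence to weak dependence, for homogeneous separators on data with an inverse-polynomial margin and center of mass at the origin.

Both results concern a fixed distribution over pairs. They produce a hypothesis of error $\epsilon$, which may keep erring at that rate, and they promise nothing once the distribution moves. With labels one can do much better: the ellipsoid method makes polynomially many mistakes in total, on any sequence of examples [17]. The question we study is whether an unlabeled second view can support a guarantee of this stronger kind.

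We let an adversary choose the first view of each example, and keep the distributional assumption only for the second view, which we call the *partner*. For example:

**Example 1 (independent pairs):** The adversary may simply draw first views i.i.d. This is the setting of [1], except that the two views may now have different distributions and different separators.

**Example 2 (an adaptive opponent):** The first view is a message, written by someone who has watched the filter's past decisions. The partner is a measurement taken after delivery, whose distribution depends only on whether the message was spam. The writer can change style, and the proportion of spam, at will.

A natural approach is to learn a classifier for the partners and then treat its output as a noisy label. There are two difficulties. We must learn that classifier with no labels, from first views that follow no distribution. And a classifier of error $\epsilon$ raises false alarms forever, so the adversary can hide our real mistakes among them. Our results deal with both.

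- With no labels at all, a polynomial-time algorithm makes $\mathrm{poly}\cdot\sqrt{T\log T}$ mistakes, up to exchanging the names of the two classes. One label settles the names (Theorem 3 and Corollary 1). This already implies Theorem 4 of [1] (Corollary 2).
- If at any one time $t$ the rarer label has occurred $\mathrm{poly}\cdot\sqrt{t\log t}$ times, then only polynomially many more mistakes are ever made (Theorem 3).
- From then on, all that is needed of the partners is that they surround two stored points, one for each class. In particular, the adversary may then choose most of the partners, as long as their labels are right, and may change the first-view separator at a polynomial cost per change (Theorem 2).

The polynomials are large and we have not tried to optimize them. We also do not prove that the $\sqrt T$ term is necessary for efficient algorithms.

**Relationship to earlier work.** The closest results are [1] and [6]. Theorem 3 removes the distributional assumption on one view in [1] and strengthens the conclusion. It still needs independence given the label in its first stage, so it does not contain [6]. Instead, Corollary 3 uses [6] as a first stage and strengthens its conclusion in the same way. The analysis of co-training under expansion [2] is also distributional, and needs initial confident predictors and learners that work from positive data alone.

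Interaction-grounded learning [20] has feedback similar to ours, and uses a factorization like (4) below. It assumes i.i.d. contexts and an optimization oracle, and obtains regret of order $T^{2/3}$. For adversarial points with margin $\gamma$ and labels with Massart noise $\eta$, the efficient algorithm of [12] disagrees with the noisy labels $\eta T+O(T^{3/4}/\gamma)$ times. It is given those labels, whereas our learner is not told how to read its feedback. We know of no earlier efficient mistake bound for linear separators in our setting.

We use several existing ideas. Replacing the product of two separators by a matrix follows [6]. Learning by cutting planes is from [17], and shallow cuts are treated in [14]. Averaging counterexamples to overcome noise goes back to [4, 9, 13]. Extracting weak predictors by running a learner on uninformative labels is a familiar statistical-query argument (cf. [5]). Deep points are computed by sampling in [8, 19].

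**Outline of results.** Section 2 defines the model. Section 3 treats finite hypothesis spaces without regard to running time. Section 4 gives the efficient algorithms: first for the case where a deep point of each class is known, and then our main result, Theorem 3. Section 5 derives the single-label and PAC statements.

## 2 A Formal Framework

Let $n\ge2$, $b\ge1$, $R=n2^b$ and $\delta\le1/2$. Let $X$ be the set of nonzero integer vectors in $[-2^b,2^b]^n$. These have Euclidean norm $|x|\le R$. The target is an unknown pair $u,v\in X$. A pair $(x,x')\in X\times X$ is *legal with label* $y\in\{\pm1\}$ if
$$y\,u\cdot x\ge1\qquad\text{and}\qquad y\,v\cdot x'\ge1 .$$

This normalization loses nothing. A constant coordinate accounts for thresholds, and zero padding accounts for views of different dimensions. Every linear threshold function on $b$-bit points has integer weights of $O(n(b+\log n))$ bits with no point on the hyperplane, so we need only increase $b$ polynomially. Some dependence on $b$ is unavoidable in a mistake bound, even when all labels are revealed [16].

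**Definition 1** *A* stream *is specified by $u,v$, an adversary, and unknown distributions $D_+,D_-$, where $D_y$ is supported on $\{x'\in X: y\,v\cdot x'\ge1\}$. In round $t$ the adversary, knowing the entire past, chooses $x_t\in X$ with $u\cdot x_t\neq0$. Its label is $y_t=\mathrm{sign}(u\cdot x_t)$. The learner sees $x_t$, predicts $\hat y_t$, and then sees a fresh draw $x'_t$ from $D_{y_t}$.*

Without labels, the targets $(u,v)$ and $(-u,-v)$ cannot be told apart. We therefore first count mistakes up to a sign.

**Definition 2** *For $\sigma\in\{\pm1\}$, a* $\sigma$-mistake *is a round with $\hat y_t\ne\sigma y_t$. The* minority count *$m_t$ is the number of rounds among the first $t$ that carry the less frequent label.*

We also need the standard notion of a point that is surrounded by a distribution.

**Definition 3** *A point $\mu$ has* depth at least $\alpha$ *in a distribution $D$ if every closed halfspace containing $\mu$ has $D$-mass at least $\alpha$.*

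A point of positive depth in $D_y$ lies in the convex hull of the support of $D_y$. Hence it satisfies $y\,v\cdot\mu\ge1$ and $|\mu|\le R$.

Besides the Azuma–Hoeffding inequality, we use four standard facts.

- *Ville's inequality.* A nonnegative supermartingale starting at $\Phi_0$ ever reaches $\Phi_0/\delta$ with probability at most $\delta$.
- *Centerpoints* [18]. Every distribution on $\mathbb R^n$ has a point of depth at least $1/(n+1)$.
- *Nets* [15]. For a class of sets of VC-dimension $O(n)$, a sample of size $O((n\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ meets every member of mass at least $\epsilon$, with probability $1-\delta$.
- *Uniform convergence* [10]. With probability $1-\delta$, a sample of size $k$ estimates the mass of every halfspace to within $O(\sqrt{(n+\log(1/\delta))/k})$.

## 3 Finite hypothesis spaces

We first check that a finite mistake bound is possible when computation is free. Definition 1 makes sense for arbitrary targets $c_1^*\in C_1$ and $c_2^*\in C_2$ on the two views.

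**Theorem 1** *For finite classes $C_1,C_2$ there is an algorithm using no labels such that, on any stream, with probability at least $1-\delta$ there is a sign $\sigma$ for which the total number of $\sigma$-mistakes is $O(\log(|C_1||C_2|/\delta))$.*

**Proof:** Let $\ell=\lceil\ln(2|C_1||C_2|/\delta)\rceil$. Say that $(h_1,h_2)\in C_1\times C_2$ *survives* to time $t$ if $h_1(x_s)=h_2(x'_s)$ for all $s\le t$. Define its loss as $\sum_{s\le t}\Pr_{x'\sim D_{y_s}}[h_2(x')\ne h_1(x_s)]$. Since $(1-p)e^p\le1$, the indicator of survival times $e^{\text{loss}}$ is a supermartingale. So with probability $1-\delta/2$, every surviving pair always has loss at most $\ell$.

Predict $+1$ until some surviving pair has $h_1$ taking each value at least $8\ell$ times. The target pair always survives, so if this never happens then one label occurs fewer than $8\ell$ times, and we are done. Otherwise, at the first such time, one value has been taken exactly $8\ell$ times. Negate the pair if necessary so that this value is $-1$.

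Let $\pi(y)$ be the more likely value of $h_2$ under $D_y$. A round with $h_1(x_s)\neq\pi(y_s)$ adds at least $1/2$ to the loss, so there are at most $2\ell$ such rounds. Thus $\pi$ takes both values, say $\pi(y)=\sigma y$, and we have made at most $10\ell$ $\sigma$-mistakes. Also, each label $y$ occurs in at least $6\ell$ rounds with $h_1(x_s)=\sigma y$. Therefore $\Pr_{D_y}[h_2\ne\sigma y]\le1/6$.

From now on, as in [3], predict by weighted majority over $C_1\cup(-C_1)$, halving the weight of each hypothesis that disagrees with $h_2(x_t')$. Let $\Phi\ge1$ be the total weight divided by the weight of $\sigma c_1^*$. A hypothesis that differs from $\sigma c_1^*$ on $x_t$ has its relative weight multiplied in expectation by at most $\frac56\cdot\frac12+\frac16\cdot2=\frac34$. On a $\sigma$-mistake such hypotheses hold at least half the weight. So $\Phi e^{M/8}$ is a supermartingale, where $M$ counts the new $\sigma$-mistakes. With probability $1-\delta/2$, we always have $M\le8\ln(4|C_1|/\delta)$. ∎

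For linear separators this algorithm takes exponential time. The efficient algorithm keeps its two stages but needs a different method for each.

## 4 Algorithmic results

### 4.1 Two geometric tools

Write an ellipsoid in $\mathbb R^d$ as $E=\{c+Bq:|q|\le1\}$ with $B$ invertible. Let $\|a\|_E=|B^\top a|$, which is the maximum of $a\cdot(w-c)$ over $w\in E$. We need the shallow-cut step [14] in a form that has few possible outcomes.

**Lemma 1** *Let $d\ge2$ and $\rho=1/(4d)$. Given rational $E$ and $a\ne0$, one can deterministically compute in polynomial time an ellipsoid, the* cut of $E$ along $a$*, that contains*
$$\{w\in E:\ a\cdot(w-c)\ge-\rho\|a\|_E\}$$
*and has volume at most $e^{-1/(16d)}\mathrm{vol}(E)$. It has center $c+Bc_0$ and matrix $BB_0$, where the entries of $c_0$ and $B_0$ are bounded by a constant and have a fixed common denominator of size $O(d^3)$.*

**Proof:** Let $e=B^\top a/|B^\top a|$ and $s=e\cdot q$. On the set in question, $|q|^2\le1$ and $(s+\rho)(s-1)\le0$. Add $1/d$ times the second inequality to the first and complete the square:
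$$|q-se|^2+\Big(1+\frac1d\Big)\Big(s-\frac{1-\rho}{2(d+1)}\Big)^2\le1+\frac1{2d^2}.$$
This ellipsoid has semi-axes in $[1/2,2]$. Its volume relative to the unit ball is $(1+\frac1{2d^2})^{d/2}(1+\frac1d)^{-1/2}\le e^{-1/(8d)}$.

Dilate it about its center by $1+1/(32d^2)$. Then round its center and matrix to multiples of $1/(\kappa d^3)$, for a large constant $\kappa$. Rounding perturbs each by $O(1/(\kappa d^2))$ in norm, so the dilation preserves containment. Each of the two operations increases the volume by a factor of at most $e^{1/(32d)}$. ∎

In particular, suppose we start from a ball of radius $R_1$ and every cut keeps a fixed ball of radius $R_2$. Then there are at most $16d^2\ln(R_1/R_2)$ cuts. Each cut has $2^{O(d^2\log d)}$ possible outcomes and adds $O(\log d)$ bits to each entry.

The second tool finds deep points, in the spirit of [8, 19]. For the rest of the paper let $N=\lceil\kappa n^2\ln(n/\delta)\rceil$, for a sufficiently large constant $\kappa$.

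**Lemma 2** *From $N^3$ samples of any distribution $D$ on $X$, one can compute in polynomial time a rational point that has depth at least $1/(2N)$ in $D$ with probability at least $1-\delta/8$.*

**Proof:** Split the sample into $N^2$ groups of size $N$. By linear programming, look for a point in the convex hull of every group. By the choice of $N$, with probability $1-\delta/8$ each group meets every halfspace of mass at least $1/(n+1)$, and the whole sample estimates all halfspaces to within $1/(2N)$.

In that case each group meets every closed halfspace containing a fixed centerpoint of $D$. So each hull contains that centerpoint, and the program is feasible. A closed halfspace containing a solution contains a point from each group, which is a $1/N$ fraction of the sample. Its mass is therefore at least $1/(2N)$. ∎

### 4.2 Predicting from two prototypes

We now give the second stage, which works under much weaker conditions than Definition 1. Here the adversary may choose a new separator $u_t\in X$ and a new partner distribution in every round, provided $(x_t,x'_t)$ is legal for $(u_t,v)$ with label $y_t$. Let $S_T$ be one plus the number of changes of $u_t$ in the first $T$ rounds.

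**Definition 4** *Rational points $\mu_+,\mu_-$ with $y\,v\cdot\mu_y\ge1$ and $|\mu_y|\le R$ are* $\alpha$-prototypes *if, in every round, $\mu_{y_t}$ has depth at least $\alpha$ in the distribution of $x'_t$ conditioned on everything that precedes its draw.*

**Theorem 2** *There is a deterministic algorithm that is given $\alpha$-prototypes and no labels, and with probability at least $1-\delta$ makes*
$$O\!\left(\frac{S_T\,n^6\log^2R+\log(1/\delta)}{\alpha}\right)$$
*mistakes in the first $T$ rounds, simultaneously for all $T$. Its time per round is polynomial in $n$, $b$ and the bit length of the prototypes.*

The idea is to search for the matrix $uv^\top$, which satisfies $x^\top(uv^\top)x'>0$ on every legal pair, whatever its label. These constraints alone do not yield predictions, since a matrix may be positive on all pairs. The prototypes supply the missing constraints. For a suitable scale $\beta$, the point $\mu_++\beta\mu_-$ lies almost on the hyperplane of $v$. It turns out that $\beta$ is needed only to inverse-polynomial relative accuracy, so we can try every value.

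**Proof:** We work in the space of $n\times n$ matrices with the Frobenius norm. Set
$$d=n^2,\qquad \rho=\frac1{4d},\qquad \xi=\frac\rho2,\qquad \eta=\frac{\xi}{8R^4},\qquad L'=\big\lfloor16d^2\ln(2R^2/\eta)\big\rfloor+1 .$$
The *scales* are the numbers $R^{-2}(1+\xi/4)^i$, $i\ge0$, that are at most $R^2$. There are $I=O(n^2\log R)$ of them, and $L'=O(n^4\log R)$.

The algorithm runs in epochs, cycling through the scales. An epoch with scale $\beta$ starts with $E$ equal to the ball of radius $2R^2$ about the origin, and ends after $L'$ cuts. Write $W$ for the current center of $E$, and $\mu=\mu_++\beta\mu_-$. On receiving $x$, call a point $p\in\mathbb R^n$ *accepted* if
$$x^\top Wp>\rho\,\|xp^\top\|_E .$$

1. Predict $+1$ if $\mu_+$ is accepted, and $-1$ otherwise. Then receive $x'$.
2. If both $\mu_+$ and $\mu_-$ are accepted, cut along $-x\mu^\top$. (This is nonzero, since $x^\top W\mu>0$.)
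3. Otherwise, if $x'$ is not accepted, cut along $xx'^\top$.

*A mistake causes a cut with probability at least $\alpha$.* On a mistake, either both prototypes are accepted, or $\mu_{y_t}$ is not accepted. In the first case we cut for certain. For the second, note that the accepted points form an open convex set, because a linear function minus a norm is concave. So some closed halfspace contains $\mu_{y_t}$ and no accepted point. The partner falls in this halfspace with probability at least $\alpha$, and then we cut.

Whether a round is a mistake is determined before its partner is drawn, and $1-\alpha(1-1/e)\le e^{-\alpha/2}$. Hence $\exp(\frac\alpha2\cdot\#\text{mistakes}-\#\text{cuts})$ is a supermartingale. With probability $1-\delta$, at all times
$$\#\text{mistakes}\le\frac2\alpha\big(\#\text{cuts}+\ln(1/\delta)\big).\tag{1}$$

*There are few cuts.* Let $\beta^*=(v\cdot\mu_+)/(-v\cdot\mu_-)$, which lies in $[R^{-2},R^2]$. Let $\beta$ be the largest scale that is at most $\beta^*$. Then $0\le v\cdot\mu\le\frac\xi4\,v\cdot\mu_+$ and $|\mu|\le2R^3$.

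Consider an interval of rounds on which $u_t=u$, and an epoch with this scale that starts inside the interval. Let $U$ be the ball of radius $\eta$ about $uv^\top$. Initially $U\subseteq E$. We claim this stays true until the interval ends. Suppose it holds before some cut, and let $W'\in U$.

For a cut in step 3, we have $x^\top W'x'\ge1-\eta R^2>0$, while $x^\top Wx'\le\rho\|xx'^\top\|_E$. So $x^\top(W'-W)x'\ge-\rho\|xx'^\top\|_E$, and $W'$ is kept.

For a cut in step 2, let $P=|u\cdot x|\,(v\cdot\mu_+)\ge1$. Then
$$|x^\top W'\mu|\le\frac{\xi P}4+2\eta R^4\le\frac{\xi P}2,\qquad |x^\top W'\mu_+|\ge P-\eta R^2\ge\frac P2 .$$
Let $a=x^\top W\mu_+$. Since $\mu_+$ is accepted and $W'\in E$, we have $|x^\top W'\mu_+|\le a+\|x\mu_+^\top\|_E\le(1+1/\rho)a$. Therefore
$$x^\top W'\mu\ \le\ \xi\,|x^\top W'\mu_+|\ \le\ \xi(1+1/\rho)\,a\ <\ a\ <\ x^\top W\mu ,$$
where the last inequality holds because $\mu_-$ is accepted. So $W'$ is kept again, and the claim follows.

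By Lemma 1, this epoch cannot complete $L'$ cuts within the interval. Hence at most $I+1$ epochs meet the interval, and it contains at most $(I+1)L'=O(n^6\log^2R)$ cuts. Sum over the $S_T$ intervals and apply (1). ∎

### 4.3 Learning from a stream with no labels

It remains to find prototypes without labels. We need a routine that fits a separator from approximate sums over the two classes.

Work now in dimension $d=n$, starting from the ball of radius $2R$ about the origin. Let $L=\lfloor16n^2\ln(4R^2)\rfloor+1$. For an ellipsoid $E$ with center $c$ and matrix $B$, let $h_E(x)=\mathrm{sign}(c\cdot x)$, with $\mathrm{sign}(0)=+1$.

For a label $y$, consider the vector $yB^\top x/\|B^\top x\|_\infty$. Its *type* is the position and sign of its first coordinate of absolute value 1, so there are $2n$ types. Let $\phi_{E,y,j}(x)$ be this vector if $h_E(x)\ne y$ and its type is $j$, and zero otherwise. Grouping by type prevents cancellation when these vectors are added.

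The procedure FIT takes points $p_1,\dots,p_t\in X$, rational weights $\omega_s^+,\omega_s^-$ (possibly negative), and a tolerance $\Gamma>0$. It repeats the following, and *fails* if it makes $L$ cuts.

1. Compute the $4n$ vectors $G_{y,j}=\sum_s\omega^y_s\,\phi_{E,y,j}(p_s)$. We say that the coordinates of the $\phi_{E,y,j}$ are *examined*.
2. If every $|G_{y,j}|<4n^2\Gamma$, output $h_E$. Otherwise cut along $(B^\top)^{-1}G_{y,j}$, for the first $(y,j)$ violating this.

**Lemma 3** *Suppose the points have labels $y_s$ with $y_s\,w^*\cdot p_s\ge1$ for some $w^*\in X$. Let $\nu^y_s\ge0$ be weights that vanish unless $y=y_s$. Suppose that $|\sum_s(\omega_s^y-\nu_s^y)f(p_s)|\le\Gamma$ for both $y$ and every examined $f$. Then FIT does not fail, and the points misclassified by its output have total $\nu$-weight at most $20n^3\Gamma$.*

**Proof:** Let $G^*_{y,j}$ be the sum $G_{y,j}$ with $\nu$ in place of $\omega$, so that $|G_{y,j}-G^*_{y,j}|\le n\Gamma$. Let $w=c+Bq\in E$ be within distance $1/(2R)$ of $w^*$. A point $p$ contributing to $G^*_{y,j}$ has $y\,p\cdot w>0\ge y\,p\cdot c$, so $\phi_{E,y,j}(p)\cdot q\ge0$. Thus $G^*_{y,j}\cdot q\ge0$, and the vector used for a cut satisfies
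$$G_{y,j}\cdot q\ge-n\Gamma\ge-|G_{y,j}|/(4n).$$
This is the condition for $w$ to be kept in Lemma 1. So every cut keeps the ball of radius $1/(2R)$ about $w^*$, and there are fewer than $L$ cuts.

At the end, $|G^*_{y,j}|\le5n^2\Gamma$ for all $y,j$. One coordinate of $G^*_{y,j}$ equals, in absolute value, the weight of the misclassified points with label $y$ and type $j$. Summing over the $4n$ choices gives the bound. ∎

We can now state our main result. Let $\psi(t)=\sqrt{t\ln(3t)}$. Note that $\psi\ge1$ is increasing and $\psi(t)/t$ is decreasing.

**Theorem 3** *There are a polynomial $K=K(n,b,\log(1/\delta))$ and a randomized algorithm that uses no labels and spends time $\mathrm{poly}(n,b,\log(1/\delta),t)$ in round $t$, with the following guarantee. On any stream, with probability at least $1-\delta$, there is a sign $\sigma$ such that:*

*(a) for every $T$, there are at most $K\psi(T)$ $\sigma$-mistakes in the first $T$ rounds;*

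*(b) if $m_t\ge K\psi(t)$ for some $t$, then there are at most $K$ $\sigma$-mistakes in all the rounds after $t$.*

**Proof:** The algorithm predicts $+1$ until a switching time $\tau$, which may be infinite. At time $\tau$ it computes prototypes and starts the algorithm of Theorem 2. Steps 2–4 describe the computation made after each round $t\le\tau$. Set
$$\theta=\frac1{16n^3},\qquad J=200n^3,\qquad \epsilon=\frac1{56N}.$$
Let $z_s=1$ if $y_s=+1$, and $z_s=0$ otherwise. A *class* is the set of rounds $s\le t$ with a given label.

**Step 1: concentration.** Consider all ellipsoids $E$ that can be reached by at most $L$ cuts from the starting ball of FIT. Let $\mathcal F$ consist of all coordinates of their functions $\phi_{E,y,j}$, together with the indicators of $h_E=+1$ and of $h_E=-1$. This is a fixed family of functions from $X$ to $[-1,1]$, and it includes the constants 0 and 1. By Lemma 1, $\ln|\mathcal F|=O(Ln^2\log n)=O(n^4\log^2R)$.

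Let $K_0$ be a large constant times $(n^4\log^2R+\ln(1/\delta))^{1/2}$, and let $r_t$ be an integer in $[K_0\psi(t),2K_0\psi(t)]$. We claim that with probability $1-\delta/4$,
$$\Big|\sum_{s\le t}a_s\big(g(x'_s)-\mathbf E_{D_{y_s}}[g]\big)\Big|\le r_t\tag{2}$$
for all $t$, all $g\in\mathcal F$, and each of the sequences $a_s=z_s$ and $a_s=f(x_s)$ with $f\in\mathcal F$. Indeed, $a_s$ is determined before $x_s'$ is drawn, so each sum is a martingale. By Azuma–Hoeffding, each instance fails with probability at most $2(3t)^{-K_0^2/2}$, and a union bound applies.

We may also regard the partners with label $y$ as successive terms of one i.i.d. sequence from $D_y$. By uniform convergence and a union bound, with probability $1-\delta/4$ the following holds for both $y$ and all $k$: the first $k$ partners with label $y$ estimate the $D_y$-mass of every halfspace to within $K_0\psi(k)/k$.

Assume both events. Fix $t$ and write $r=r_t$. For $f\in\mathcal F$, let $\bar f$ be the mean of $f(x_s)$ over $s\le t$. Let $f_+,f_-$ be its means over the two classes, and let $\Delta_f=f_+-f_-$. If a class is empty, set $f_+=f_-=\bar f$.

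The numbers $f(x_s)-f_--\Delta_fz_s$ sum to zero over each class. So in the sum below we may subtract $\mathbf E_{D_{y_s}}[g]$ from $g(x'_s)$ without changing its value. Applying (2) to the sequences $f(x_s)$, $1$ and $z_s$, and using $|f_-|\le1$ and $|\Delta_f|\le2$, gives
$$\Big|\sum_{s\le t}\big(f(x_s)-f_--\Delta_fz_s\big)\,g(x'_s)\Big|\le4r\qquad\text{for all }f,g\in\mathcal F.\tag{3}$$

**Step 2: weak predictors on the first view.** Run FIT on $x_1,\dots,x_t$ with all weights equal to $1/t$ and with $\Gamma=\theta$. Let $F_t\subseteq\mathcal F$ be the set of at most $4n^2L$ examined functions. We claim that if both labels have occurred, then some $f\in F_t$ has $|\Delta_f|>\theta$.

For any $E$, each point contributes to exactly one of the $4n$ sums $G_{y,j}$. So one of these sums has a coordinate of absolute value at least $1/(4n)=4n^2\theta$. Hence this run of FIT fails. Now suppose that $|\Delta_f|\le\theta$ for all $f\in F_t$. Then $|\bar f-f_y|\le\theta$ for both $y$. Lemma 3, with $\nu^y$ uniform on the class with label $y$, would then show that the run does not fail. This proves the claim.

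**Step 3: candidate separators on the second view.** Run FIT on $x_1',\dots,x_t'$ with weights
$$\omega^+_s=a_0+a_1f(x_s),\qquad\omega_s^-=1-\omega_s^+ .$$
Do this for every $f\in F_t$, all multiples $a_0,a_1$ of $1/t$ in $[-t,t]$, and every integer $\Gamma\in[1,6tr]$. Let $H_t\subseteq\mathcal F$ contain the constants 0 and 1, and the indicators of both sides of every separator that is output.

We claim that for each $f\in F_t$ with $|\Delta_f|\ge1/t$, some $h_f\in H_t$ has $h_f(x'_s)=z_s$ in all but $160n^3r/|\Delta_f|$ rounds. Take $a_0$ and $a_1$ within $1/(2t)$ of $-f_-/\Delta_f$ and $1/\Delta_f$. By (3), for every $g\in\mathcal F$,
$$\Big|\sum_s(\omega_s^+-z_s)g(x'_s)\Big|\le\frac{4r}{|\Delta_f|}+1\le\frac{6r}{|\Delta_f|}.$$
The same bound holds for $\omega^-_s-(1-z_s)$, which is the negative of $\omega^+_s-z_s$. The claim follows from Lemma 3 with $\nu^+_s=z_s$, $\nu^-_s=1-z_s$ and $\Gamma=\lceil6r/|\Delta_f|\rceil\le8r/|\Delta_f|$.

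**Step 4: deciding when to switch.** For $f\in F_t$ and $h\in H_t$, the algorithm computes
$$\mathrm{cov}(f,h)=\sum_{s\le t}(f(x_s)-\bar f)\,h(x'_s),\qquad M_f=\max_{h\in H_t}|\mathrm{cov}(f,h)| .$$
It switches at the first $t$ for which some $f\in F_t$ has $M_f\ge2Jr/\epsilon$.

To analyze this rule, write $m=m_t$ and $V=m(t-m)/t\in[m/2,m]$, and let $A_f=|\Delta_f|V$. Let $h_+,h_-$ be the means of $h(x'_s)$ over the two classes, with the same convention for an empty class. If $\bar z$ is the mean of the $z_s$, then $\bar f=f_-+\Delta_f\bar z$ and $\sum_s(z_s-\bar z)h(x_s')=V(h_+-h_-)$. So (3) says that
$$\big|\mathrm{cov}(f,h)-\Delta_fV(h_+-h_-)\big|\le4r .\tag{4}$$
The sum $\sum_s(z_s-\bar z)h(x_s')$ differs from $V$ by at most the number of rounds with $h(x'_s)\ne z_s$. Hence $|\mathrm{cov}(f,h_f)|\ge A_f-Jr$ whenever $|\Delta_f|\ge1/t$. When $|\Delta_f|<1/t$ we have $A_f<1$. In all cases,
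$$A_f-Jr\le M_f\le A_f+4r.\tag{5}$$

Let $K_1=12JK_0/(\epsilon\theta)$. If $m_t\ge K_1\psi(t)$, then the function from Step 2 has $A_f\ge\theta m/2\ge3Jr/\epsilon$, and (5) forces a switch. Thus
$$m_t\ge K_1\psi(t)\quad\text{implies}\quad\tau\le t.\tag{6}$$

**Step 5: finding prototypes.** Suppose $t=\tau$, and let $f$ be a function that caused the switch. By (5), $Jr\le\epsilon A_f$. In particular $|\Delta_f|\ge1/t$, and $h_f$ errs in at most $Jr/|\Delta_f|\le\epsilon m$ rounds. Also $r\le\epsilon m$, because $A_f\le2m$.

Call $h\in H_t$ *eligible* if $|\mathrm{cov}(f,h)|\ge M_f-2Jr$. The algorithm picks an eligible $h$ for which $Z_-=\{s\le t:h(x'_s)=1\}$ is smallest. It lets $Z_+$ be the remaining rounds.

By (5) and the bound preceding it, $h_f$ and $1-h_f$ are both eligible. Hence $|Z_-|\le(1+\epsilon)m$. By (4) and (5), the chosen $h$ satisfies
$$A_f\,|h_+-h_-|\ \ge\ M_f-2Jr-4r\ \ge\ A_f-4Jr\ \ge\ (1-4\epsilon)A_f .$$
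So one of the two classes, say $Y$, has $|Y\cap Z_-|\ge(1-4\epsilon)|Y|$. It follows that
$$m\le|Y|\le2m,\qquad|Y\setminus Z_-|\le8\epsilon m,\qquad|Z_-\setminus Y|\le(1+\epsilon)m-(1-4\epsilon)m=5\epsilon m .$$

Define $\sigma$ so that $Y$ has label $-\sigma$. For each $y$, the set $Z_y$ differs from the class with label $\sigma y$ in at most $13\epsilon m$ rounds. That class has some size $k\ge m$, so the uniform distributions on the two sets are within total variation distance $13\epsilon$. By Step 1, the partners in that class estimate halfspaces under $D_{\sigma y}$ to within $K_0\psi(k)/k\le r/m\le\epsilon$.

The algorithm applies Lemma 2 to the empirical distribution of the partners in $Z_y$, and calls the result $\mu_y$. With probability $1-\delta/4$, for both $y$ the depth of $\mu_y$ in $D_{\sigma y}$ is at least $1/(2N)-14\epsilon=1/(4N)$. So $\mu_+,\mu_-$ are $1/(4N)$-prototypes for the target $(\sigma u,\sigma v)$. By Theorem 2, with probability $1-\delta/4$ the number of $\sigma$-mistakes after round $\tau$ is at most
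$$K_2=O\big(N(n^6\log^2R+\log(1/\delta))\big).$$

**Step 6: mistakes before the switch.** By (6), and since $m_t$ grows by at most one per round, $m_t\le2K_1\psi(t)$ for all $t\le\tau$. If $\tau=\infty$, then $m_t=o(t)$, so the majority label is eventually constant. In that case we let $\sigma$ be this label.

Let $k_t$ be the number of rounds $s\le t$ with label $-\sigma$. For $t\le\tau$, this is the number of $\sigma$-mistakes. Fix $T\le\tau$, and let $t\ge T$ be the first time with $k_t\le2m_t$. Such a $t\le\tau$ exists: by $|Y|\le2m$ if $\tau$ is finite, and by the choice of $\sigma$ otherwise.

If $t=T$, then $k_T\le4K_1\psi(T)$. If $t>T$, then $-\sigma$ was the strict majority label at time $t-1$, so $k_t\ge t/2$. Hence $t/4\le m_t\le2K_1\psi(t)$. Since $\psi(t)/t$ is decreasing, $k_T\le T\le8K_1\psi(T)$.

Taking $K\ge8K_1+K_2$ gives (a). Part (b) follows from (6) and Step 5. The failure probabilities sum to at most $\delta$. Finally, each round before the switch makes polynomially many calls to FIT, all on numbers of polynomial length. ∎

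Notice that Definition 1 is needed only up to time $\tau$, and that the algorithm knows when this time has come. Suppose that afterwards each partner is drawn from $D_{y_t}$ only with probability $\lambda$, and is otherwise an arbitrary legal partner. Suppose also that the first-view separator changes $S-1$ times. The prototypes still have depth $\lambda/(4N)$, so Theorem 2 bounds the later mistakes by $O(SK/\lambda)$.

## 5 Single-label and PAC bounds

We now use one label to determine $\sigma$. The learner chooses which round to ask about.

**Corollary 1** *There is a polynomial-time algorithm that requests the label of one round and, on any stream, with probability at least $1-\delta$ satisfies the bounds of Theorem 3 for true mistakes, each increased by an additive $\mathrm{poly}(n,b,1/\delta)$.*

**Proof:** Run Theorem 3 with confidence $\delta/2$, and choose $T_0=\mathrm{poly}(K/\delta)$ so that $K\psi(T_0)\le\delta T_0/2$. After round $T_0$, request the label of a uniformly random round $s\le T_0$. Multiply all later predictions by $\hat y_sy_s$.

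When the guarantee of Theorem 3 holds, $\sigma$ is the value taken by $\hat y_sy_s$ on at least a $1-\delta/2$ fraction of the first $T_0$ rounds. So $\sigma$ is determined before $s$ is chosen, and we miss it with probability at most $\delta/2$. The first $T_0$ rounds add at most $T_0$ mistakes. ∎

Next we recover Theorem 4 of [1], for views that need not be alike, and add a bound on the total number of mistakes.

**Corollary 2** *Suppose legal pairs are drawn i.i.d., with the views independent given the label. Then a linear separator of error at most $\epsilon$ on the first view can be learned with probability $1-\delta$, in time $\mathrm{poly}(n,b,1/\epsilon,1/\delta)$, from unlabeled pairs and one labeled example. If each label has probability at least $p>0$, then with probability $1-2\delta$ the algorithm of Corollary 1 makes $\mathrm{poly}(n,b,1/\delta)\cdot\tilde O(1/p)$ mistakes on the entire infinite sequence.*

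**Proof:** Such a sequence is a stream. Let $k$ be the sample size in the net bound for accuracy $\epsilon$ and confidence $\delta/3$, applied to symmetric differences of halfspaces. Run Theorem 3 with confidence $\delta/3$ for $T$ rounds, where $kK\psi(T)/T\le\delta/3$.

Choose $k$ distinct rounds at random, independently of the data. Their first views are an i.i.d. sample, and with probability at least $1-2\delta/3$ none of them is a $\sigma$-mistake. The label of one of them then reveals $\sigma$, and hence all $k$ labels. Linear programming finds a consistent separator, and by the net bound its error is at most $\epsilon$.

For the second claim, a Chernoff bound shows that with probability $1-\delta$ we have $m_t\ge pt/2\ge K\psi(t)$ at some $t=\tilde O(K^2/p^2)$. Apply (a) up to this time and (b) afterwards. ∎

Finally, any PAC co-training algorithm can serve as the first stage. Say that a distribution $Q$ on legal pairs is *$\lambda$-weakly dependent* if $Q(x,x'\mid y)\ge\lambda\,Q(x\mid y)\,Q(x'\mid y)$ for all $x,x',y$. Write $D_y$ for the distribution of $x'$ given $y$.

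**Corollary 3** *Let $Q$ be $\lambda$-weakly dependent, with each label of probability at least $p$. Suppose we have an efficiently computable classifier for either view with error at most $p/(4N)$. After an expected $O(N^3/p)$ unlabeled draws from $Q$, and with no labels, a polynomial-time algorithm makes*
$$O\big(N(n^6\log^2R+\log(1/\delta))/\lambda\big)$$
*further mistakes in total, with probability at least $1-\delta$. This holds for an infinite i.i.d. sequence from $Q$. More generally, it holds for adversarial first views with legal partners whose conditional distributions are pointwise at least $\lambda D_{y_t}$.*

**Proof:** Conditioned on the classifier saying $y$, the partner has a distribution within total variation distance $1/(4N)$ of $D_y$. We sample from it by rejection, and Lemma 2 gives a point of depth at least $1/(4N)$ in $D_y$. Under $Q$, the distribution of $x'$ given a first view with label $y$ is pointwise at least $\lambda D_y$. So in either case the two points are $\lambda/(4N)$-prototypes, and Theorem 2 applies with confidence $\delta/2$. ∎

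For homogeneous separators under weak dependence, with an inverse-polynomial margin and center of mass at the origin, Blum and Mansour [6] find such a classifier in polynomial time from one label. So in their setting as well, one label and a polynomial i.i.d. prefix give a mistake bound that does not grow with time, even if the first view then becomes adversarial.

## 6 Conclusions

We have shown that efficient co-training of linear separators from one label needs randomness in only one view. Once both classes have been seen often enough, the partners can be summarized by two points, and the number of later mistakes is bounded independently of the length of the stream.

One gap remains between Theorems 1 and 3. When one class is very rare, the inefficient algorithm still makes boundedly many mistakes, while our efficient bound grows like $\sqrt T$. The statistical-query lower bound for halfspaces with random classification noise [11] suggests that such a gap may be inherent, but we have not shown this here. It would also be useful to bring the bound of Theorem 2 closer to that of the fully supervised ellipsoid learner.
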